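\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\qm}{q_{\max}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}
\title[Dimension-Free Guarantees for Greedy Quantization]{Dimension-Free Guarantees for Greedy Post-training Quantization with a Fixed Alphabet}
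\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy path following quantization (GPFQ) is run with a few bits per weight, often with far more calibration samples than a neuron has weights, and it is judged on unseen data. Its known error bounds are vacuous in that regime. We analyze the unmodified deterministic algorithm with a fixed alphabet, which may be binary or ternary. For Gaussian weights and arbitrary data, the relative square error is bounded by the cube root of the ratio of an effective dimension to the number of weights, whatever the number of samples. It follows that GPFQ has vanishing error whenever any code with boundedly many bits per weight does. For deep fully-connected and convolutional networks with such weights and bounded activations, quantized from the second layer on, the test error tends to zero as the width and the batch size grow, for every input distribution with finite variance. For non-Gaussian weights that may depend on the features, we prove that GPFQ and its sparse variants beat the Monte Carlo rate for any fixed bounded distribution of neurons with weights inside the range of the alphabet, even in infinite dimension. We also show that the bounded-data theorem of Zhang, Zhou, and Saab is false as stated, because of saturation of the alphabet.
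\end{abstract}
\maketitle

\section{Introduction}
Much of the cost of running a trained neural network comes from storing and multiplying its weights. \emph{Post-training quantization} lowers this cost by replacing each weight with an element of a small alphabet, using a batch of calibration data and no retraining. \emph{Greedy path following quantization} (GPFQ), due to Lybrand and Saab \cite{LS}, does so in one deterministic pass. For a neuron $w\in\R^N$ and a random data matrix $X\in\R^{m\times N}$ with independent, well-conditioned columns, Zhang, Zhou, and Saab \cite{ZZS} state the bound
\begin{equation}\label{eq:old}
\frac{\|Xw-Xq\|_2^2}{\|Xw\|_2^2}\lesssim\frac{m\log N}{N}
\end{equation}
for its output $q$. This suggests that over-parametrization can take the place of precision.

The experiments in \cite{ZZS} lie far outside the reach of \eqref{eq:old}. A convolutional layer is calibrated on the patches of hundreds or thousands of images, so $m\gg N$. The columns are dependent and badly conditioned. Accuracy is measured on new images at the output of a deep network, and it improves with $m$, whereas \eqref{eq:old} deteriorates. We ask whether over-parametrization still takes the place of precision under these conditions, for the algorithm that is actually run and with the number of bits held fixed.

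\subsection{Related Work}
Later guarantees for general data change the algorithm, enlarge the alphabet, or both. SPFQ \cite{SPFQ} rounds stochastically, in the spirit of the self-balancing walk \cite{ALS}. For $L$-layer networks with Gaussian weights it has relative square error $O(m(\log N)^{L+1}/N)$ on the calibration set, using $O(\log\log N)$ bits per weight. A further stochastic variant allows a prescribed finite alphabet \cite{ZS}. Maly and Saab \cite{MS} preprocess the weights within the kernel of $X$, which requires $X$ to have small rank. The method OPTQ \cite{OPTQ} is analyzed in \cite{ZZCS}, with an alphabet large enough to avoid saturation, and its generalization error is studied in \cite{GS}. DiscQuant \cite{DQ} obtains generalization bounds under spectral decay for a rounding method taken from discrepancy theory. The greedy rule also appears in vector balancing \cite{ANSV,CDE}, where the bounds depend on the dimension and on the conditioning of the inputs. We know of no earlier bound for deterministic GPFQ that is free of both.

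\subsection{Contribution}
Two features of GPFQ cause the difficulty. Its rounding errors are biased, and its quantizer saturates. With a fixed alphabet, saturation may occur at a constant fraction of the steps, so it cannot be treated as a rare event. Our results are as follows.

\textbf{1.} We define an effective dimension $D(X)$, which is at most the rank of $X$ and stays small when $X$ is only close to a matrix of low rank. For Gaussian weights, \emph{any} data with columns of comparable norm, and a fixed alphabet, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\frac{\E\|Xw-Xq\|^2}{\E\|Xw\|^2}\lesssim\Bigl(\frac{1+D(X)}{N}\Bigr)^{1/3}.
\end{equation}
The number of samples may be infinite. Conversely, $D(X)=o(N)$ is necessary for any code with boundedly many bits per weight to have vanishing error. Thus one-bit GPFQ succeeds exactly when some such code does (Corollary~\ref{cor:iff}). If the alphabet is large enough to avoid saturation, the exponent $1/3$ improves to $1$ (Theorem~\ref{thm:linear}).

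\textbf{2.} We bound the \emph{test} error of deep networks quantized by GPFQ with a fixed alphabet (Theorem~\ref{thm:deep}). The bound covers convolutions with overlapping patches, decreases with the batch size, and tends to zero for every input distribution with finite variance.

\textbf{3.} We show that \cite[Theorem 3.1]{ZZS} fails as stated, already for $m=2$ (Proposition~\ref{prop:counter}). We then prove a replacement that needs neither Gaussian weights nor any conditioning. For independent draws from a fixed joint law of weight and feature, the square error of GPFQ and of sparse GPFQ is $o(N)$ (Theorem~\ref{thm:universal}).

The main observation behind \eqref{eq:new} is that the GPFQ iteration, although discontinuous, becomes non-expansive after a change of variables in the weights, and that this survives saturation. The results have limits. We do not know whether the exponent $1/3$ is sharp, and the exponent in Theorem~\ref{thm:deep} decays quickly with the depth. That theorem assumes bounded activations and Gaussian weights with small means. Theorem~\ref{thm:universal} concerns one layer and gives no rate.

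\section{Preliminaries}
\subsection{Notation}
We write $C$ for positive constants that may change from line to line, and $a\lesssim b$ for $a\le Cb$. A data matrix $X=[X_1,\dots,X_N]$ is a list of vectors in a real separable Hilbert space $\HH$, and $Xw=\sum_tw_tX_t$. A batch of $m$ samples corresponds to $\HH=\R^m$, and a whole input distribution $\mathcal P$ to $\HH=L^2(\mathcal P)$. We put $\hat x=x/\|x\|$, with $\hat 0=0$.

Our alphabets are symmetric progressions with at least two elements,
\begin{equation}\label{eq:alphabet}
\A=\{-\qm,\,-\qm+\delta,\,\dots,\,\qm\}.
\end{equation}
They include the binary alphabets and the midtread alphabets $\{0,\pm\delta,\dots,\pm K\delta\}$. The scalar quantizer $\Q$ maps a real number to the nearest element of $\A$, with ties rounded upward as in \cite{ZZS}.

If $\|X_t\|\le r$ for all $t$, the \emph{effective dimension} of $X$ is
\begin{equation}\label{eq:D}
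D(X)=D_r(X):=\inf_V\Bigl\{\dim V+\sum_{t=1}^N\min\bigl\{\dist(\hat X_t,V)^2,\ \|X_t\|/r\bigr\}\Bigr\},
\end{equation}
where $V$ ranges over finite-dimensional subspaces. Let $\hat\sigma_j$ be the singular values of $[\hat X_1,\dots,\hat X_N]$. The span of the left singular vectors with $\hat\sigma_j\ge1$ gives
\begin{equation}\label{eq:D1}
D(X)\le\sum_j\min\{1,\hat\sigma_j^2\}\le\rank X.
\end{equation}
From $\min\{a,b\}\le a^{1/3}b^{2/3}$ and Jensen's inequality, every $V$ also satisfies
\begin{equation}\label{eq:D2}
\frac{D(X)}N\le\frac{\dim V}N+\Bigl(\frac1{r^2N}\sum_{t=1}^N\dist(X_t,V)^2\Bigr)^{1/3}.
\end{equation}

\subsection{GPFQ}
Let $X$ be the input of a layer in the original network, and let $\tX$ be its input once the earlier layers have been quantized. GPFQ \cite{LS,ZZS} treats each neuron $w\in\R^N$ separately by the iteration
\begin{equation}\label{eq:gpfq}
\begin{cases}
u_0=0,\\
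q_t=\Q\bigl(\langle\tX_t,u_{t-1}+w_tX_t\rangle/\|\tX_t\|^2\bigr),\\
u_t=u_{t-1}+w_tX_t-q_t\tX_t.
\end{cases}
\end{equation}
If $\tX_t=0$ we take $q_t=\Q(w_t)$. The final state $u_N=Xw-\tX q$ is the error in the pre-activation. For a single layer, $\tX=X$.

\section{Dimension-Free Results for GPFQ}
The auxiliary lemmata used in this section are proved in Appendix~\ref{app:lemmata}.

\subsection{Arbitrary Input Data}
The data below are deterministic and their columns may come in any order. In particular, the rows may be the overlapping patches of arbitrary images.

\begin{theorem}[Arbitrary input data]\label{thm:main}
Let the columns of $X$ and $\tX$ have norm at most $r$. Let $w_t\sim\mathcal N(\mu_t,\sigma^2)$ be independent, with $|\mu_t|\le\beta\sigma/\sqrt N$, and let $\A$ be as in \eqref{eq:alphabet} with $\delta\le1.8\sigma$. Put
\[
d:=1+D_r(\tX)+\frac1r\sum_{t=1}^N\|X_t-\tX_t\|.
\]
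Then the output of \eqref{eq:gpfq} satisfies
\[
\E\|Xw-\tX q\|^2\le C\sigma^2r^2N\Bigl(\frac dN\Bigr)^{1/3},
\]
where $C$ depends only on $\qm/\sigma$ and $\beta$.
\end{theorem}

The condition on $\delta$ admits $\{0,\pm\sigma\}$ and $\{\pm\sigma\sqrt{2/\pi}\}$. The means may depend on the data, and $X\mu$ can be as large as the random part of $Xw$. For $\mu=0$ we have $\E\|Xw\|^2=\sigma^2\sum_t\|X_t\|^2$, which gives \eqref{eq:new}. Rounding each weight separately, in contrast, has the same positive relative error for every $X$.

The proof compares GPFQ with a slightly damped process. The passage from a contractive coupling to a variance bound is a known device for Markov chains; see \cite{DGW}.

\begin{proof}
By scaling we take $\sigma=r=1$. Write $x_t=\tX_t$ and $E_t=X_t-x_t$. Let $\E_t$ be the expectation conditional on $w_1,\dots,w_{t-1}$.

\emph{Step 1: a first moment bound.} Put $s_t=\langle u_{t-1},x_t\rangle$. Every $y\in\R$ satisfies $y\Q(y)\ge\qm|y|-\qm^2$. We apply this to the argument of $\Q$ in \eqref{eq:gpfq} and multiply by $\|x_t\|^2$. Since $|\langle X_t,x_t\rangle|\le\|x_t\|\le1$, we get
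\begin{equation}\label{eq:restore}
s_t\,\E_tq_t\ge\qm|s_t|-C\|x_t\|,
\end{equation}
which also holds if $x_t=0$. Together with $2\mu_t\langle u_{t-1},X_t\rangle\le\|u_{t-1}\|^2/N+\beta^2$, this gives
\begin{equation}\label{eq:drift}
\E_t\|u_t\|^2\le(1+1/N)\|u_{t-1}\|^2-2\qm|s_t|+C.
\end{equation}
Iterating \eqref{eq:drift}, and then summing it, yields
\begin{equation}\label{eq:L1}
\max_{t\le N}\E\|u_t\|^2\le CN,\qquad\sum_{t=1}^N\E|s_t|\le CN.
\end{equation}
This proves the theorem if $d>N$. So assume $d\le N$ and put $M=(N/d)^{1/3}\in[1,N^{1/3}]$.

\emph{Step 2: a comparison process.} Choose $V$ attaining the infimum for $D(\tX)$ up to an additive $1$. We work in the finite-dimensional span of $V$ and all the columns. Call $t$ \emph{regular} if $\dist(\hat x_t,V)^2<\|x_t\|$ and $\|E_t\|\le\|x_t\|/10$, and \emph{irregular} otherwise. Then
\begin{equation}\label{eq:budget}
\dim V+\sum_{t\text{ regular}}\dist(\hat x_t,V)^2+\sum_{t\text{ irregular}}\|x_t\|\le10d.
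\end{equation}

Let $t$ be regular. Put $z_t=s_t/\|x_t\|^2$ and $\kappa_t=\langle X_t,x_t\rangle/\|x_t\|^2\in[0.9,1.1]$. The component of $u_t$ along $x_t$ is $\epsilon_tx_t$, where
\[
\epsilon_t=z_t+\kappa_tw_t-\Q(z_t+\kappa_tw_t).
\]
As $\delta\le2\kappa_t$, Lemma~\ref{lem:coupling} applies with $\varsigma=\kappa_t$. Let $F_t,T_t$ be the functions it provides, and set $\xi_t=F_t(z_t+\kappa_t\mu_t,\epsilon_t)$. Given $w_1,\dots,w_{t-1}$, the variable $\xi_t$ is uniform on $(0,1)$. Hence the $\xi_t$ are independent and uniform, and
\[
\epsilon_t=T_t(z_t+\kappa_t\mu_t,\xi_t).
\]

Let $\psi(y)=y-M^{-1}\tanh(y/M)$. This function is odd, $0\le\psi'\le1$, and $|\psi(y)-y|\le1/M$. Moreover $\psi'\le1-1/(3M^2)$ on $[-M,M]$. Starting from $v_0=0$, and with $s_t'=\langle v_{t-1},x_t\rangle$, define
\begin{align*}
v_t&=v_{t-1}+(\psi(\epsilon_t')-z_t')x_t,\quad z_t'=s_t'/\|x_t\|^2,\quad\epsilon_t'=T_t(z_t',\xi_t),&&t\text{ regular},\\
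v_t&=v_{t-1}-q_t'x_t,\quad q_t'=\qm\tanh\bigl(\langle v_{t-1},\hat x_t\rangle/\qm\bigr),&&t\text{ irregular}.
\end{align*}
Since $y\tanh y\ge|y|-1$, irregular steps satisfy
\begin{equation}\label{eq:restore2}
s_t'q_t'\ge\qm|s_t'|-C\|x_t\|.
\end{equation}
Without $\psi$, a regular step would have the law of a GPFQ step with columns $(\kappa_tx_t,x_t)$ and a standard Gaussian weight. Applying $\psi$ can only decrease the norm. So \eqref{eq:drift} holds for $v_t$ and $s_t'$ at every step, and
\begin{equation}\label{eq:L1v}
\sum_{t=1}^N\E|s_t'|\le CN.
\end{equation}

\emph{Step 3: the two processes stay close.} Let $\Delta_t=u_t-v_t$. We claim that
\begin{equation}\label{eq:close}
\E_t\|\Delta_t\|^2\le\Bigl(1+\frac1N\Bigr)\|\Delta_{t-1}\|^2+C\|E_t\|^2+\frac CM\bigl(1+|s_t|+|s_t'|\bigr)+C\|x_t\|\mathbf 1_{\{t\text{ irregular}\}}.
\end{equation}
We use $|\mu_t|\le\beta/M$ and $2|\mu_t|\|\Delta_{t-1}\|\|E_t\|\le\|\Delta_{t-1}\|^2/N+\beta^2\|E_t\|^2$.

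Suppose $t$ is regular, and let $\Pi$ project onto the orthogonal complement of $x_t$. Then $\Pi\Delta_t=\Pi\Delta_{t-1}+w_t\Pi E_t$, so
\[
\E_t\|\Pi\Delta_t\|^2\le\|\Pi\Delta_{t-1}\|^2+\|\Delta_{t-1}\|^2/N+C\|E_t\|^2.
\]
Along $x_t$, the coefficient changes from $z_t-z_t'$ to $\epsilon_t-\psi(\epsilon_t')$. By Lemma~\ref{lem:coupling}(2),
\[
|\epsilon_t-\psi(\epsilon_t')|\le|z_t-z_t'|+C/M.
\]
Squaring and multiplying by $\|x_t\|^2$ gives \eqref{eq:close}.

Suppose $t$ is irregular. Then $\Delta_t-\Delta_{t-1}=w_tE_t+(w_t-q_t+q_t')x_t$, which has conditional mean square at most $C(\|E_t\|^2+\|x_t\|)$. The cross term is
\[
2\mu_t\langle\Delta_{t-1},E_t\rangle+2\mu_t(s_t-s_t')-2(s_t-s_t')(\E_tq_t-q_t').
\]
Since $|q_t|,|q_t'|\le\qm$, inequalities \eqref{eq:restore} and \eqref{eq:restore2} give
\[
-(s_t-s_t')(\E_tq_t-q_t')\le(\qm|s_t|-s_t\E_tq_t)+(\qm|s_t'|-s_t'q_t')\le C\|x_t\|.
\]
This proves \eqref{eq:close}. We iterate it and use \eqref{eq:L1}, \eqref{eq:budget}, \eqref{eq:L1v} and $\|E_t\|\le2$ to obtain
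\begin{equation}\label{eq:Delta}
\E\|\Delta_N\|^2\le C(d+N/M).
\end{equation}

\emph{Step 4: the comparison process is small.} The vector $v_N$ is a function of the $\xi_t$ alone. By Lemma~\ref{lem:coupling}(1), replacing every $\xi_t$ by $1-\xi_t$ changes its sign. Hence $\E v_N=0$.

Almost surely no $\epsilon_t'$ equals $\pm\delta/2$. On this event each map $v_{t-1}\mapsto v_t$ is differentiable along the trajectory, with derivative $I-a_t\hat x_t\hat x_t^\top$. At irregular steps $0\le a_t\le\|x_t\|$. At regular steps $a_t=1-\psi'(\epsilon_t')\,\partial_zT_t(z_t',\xi_t)$, so
\begin{equation}\label{eq:at}
0\le a_t\le17/9,\qquad\text{and}\qquad a_t\ge1/(3M^2)\ \text{ if }|\epsilon_t'|\le M.
\end{equation}
Let $J_t$ be the product of these derivatives over the steps after $t$, as in Lemma~\ref{lem:jacobian}. Then $\|J_t\|\le1$.

Fix a regular $t$ and all $\xi_j$ with $j\ne t$. Then $v_N$ is a Lipschitz function of $\epsilon_t'$, and its derivative is almost surely $\psi'(\epsilon_t')J_tx_t$. We apply the Efron--Stein inequality \cite[Theorem 3.1]{BLM} and Lemma~\ref{lem:coupling}(3) to each coordinate of $v_N$. With \eqref{eq:at}, this gives
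\begin{align*}
\E\|v_N\|^2&\le C\sum_{t\text{ regular}}\|x_t\|^2\,\E\|J_t\hat x_t\|^2\\
&\le CM^2\,\E\sum_{t=1}^Na_t\|J_t\hat x_t\|^2+C\sum_{t\text{ regular}}\|x_t\|^2\,\prob(|\epsilon_t'|>M).
\end{align*}
By Lemma~\ref{lem:jacobian} and \eqref{eq:budget}, the first term is at most $CM^2d$. Since $\|x_t\|^2\E|\epsilon_t'|\le\E|s_t'|+C$, Markov's inequality and \eqref{eq:L1v} bound the second by $CN/M$. Combining this with \eqref{eq:Delta}, we conclude that $\E\|u_N\|^2\le C(M^2d+N/M)\le CN(d/N)^{1/3}$.
\end{proof}

\subsubsection{Comparison with Arbitrary Quantizers}
A small effective dimension is also necessary, even for vector quantizers that are designed for $X$ with unlimited computation.

\begin{proposition}\label{prop:converse}
Let $w\sim\mathcal N(0,\sigma^2I_N)$, $\|X_t\|\le r$, and $0<\varepsilon<1$. Suppose that a measurable map $y:\R^N\to\HH$ takes at most $2^{bN}$ values and satisfies $\E\|Xw-y(w)\|^2\le\varepsilon\sigma^2r^2N$. Then
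\[
\frac{D(X)}N\le\frac{4b}{\log_2(1/\varepsilon)}+\varepsilon^{1/6}.
\]
\end{proposition}

\begin{proof}
Take $\sigma=r=1$ and $X\ne0$, and let $\lambda_j$ be the nonzero squared singular values of $X$. Choose $\theta>0$ with $\frac12\sum_j\max\{0,\log_2(\lambda_j/\theta)\}=bN$. By reverse water-filling \cite[Section 10.3]{CT}, every such map has mean square error at least $\sum_j\min\{\theta,\lambda_j\}$. So this sum is at most $\varepsilon N$. Let $V$ be spanned by the left singular vectors with $\lambda_j>\theta/\sqrt\varepsilon$. Then $\dim V\le4bN/\log_2(1/\varepsilon)$, and
\[
\sum_t\dist(X_t,V)^2=\sum_{\lambda_j\le\theta/\sqrt\varepsilon}\lambda_j\le\varepsilon^{-1/2}\sum_j\min\{\theta,\lambda_j\}\le\sqrt\varepsilon N.
\]
Now apply \eqref{eq:D2}.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} together give the following.

\begin{corollary}\label{cor:iff}
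Consider data matrices with $N\to\infty$ columns of norm at most $1$, and let $w\sim\mathcal N(0,I_N)$. Fix an alphabet \eqref{eq:alphabet} with $\delta\le1.8$. The following are equivalent.
\begin{enumerate}
\item Some code with $O(1)$ bits per weight approximates $Xw$ with mean square error $o(N)$.
\item $D_1(X)=o(N)$.
\item GPFQ with this alphabet satisfies $\E\|Xw-Xq\|^2=o(N)$.
\end{enumerate}
\end{corollary}

\subsection{Large Alphabets}
Without saturation no damping is needed. We then recover the linear decay in \eqref{eq:old} for arbitrary data, with $m$ replaced by the middle term of \eqref{eq:D1}. The proof starts from the classical fact that the rounding error of a Gaussian variable is nearly uniform \cite{SS}.

\begin{theorem}[Large alphabets]\label{thm:linear}
Let $\tX=X$, $0<r_0\le\|X_t\|\le r$, $w\sim\mathcal N(0,\sigma^2I_N)$, and $\delta\le2\sigma$. With the alphabet $\delta\mathbb Z$, the output of \eqref{eq:gpfq} satisfies
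\[
\E\|Xw-Xq\|^2\le C\delta^2r^2\sum_j\min\{1,\hat\sigma_j^2\}.
\]
With probability at least $1-N^{-2}$, a midtread alphabet with $\qm\ge C(\sigma+\delta r/r_0)\sqrt{\log N}$ gives the same output. Here $C$ is absolute.
\end{theorem}

\begin{proof}
Let $\vartheta$ be the $\delta$-periodization of the density of $w_t$. By Poisson summation, $|\delta\vartheta-1|\le2\sum_{j\ge1}e^{-\pi^2j^2/2}<0.02$. The rounding error of $z+w_t$ has distribution function $\int_{-\delta/2}^\epsilon\vartheta(y-z)\,dy$ on $[-\delta/2,\delta/2]$. Its inverse $T(z,\xi)$ is smooth, with
\[
1-\partial_zT=\frac{\vartheta(-\delta/2-z)}{\vartheta(T-z)}\in[0.9,1.1],\qquad0<\partial_\xi T\le1.1\delta.
\]
As in Steps 2 and 4 above, $u_N$ is a centered function of independent uniform variables $\xi_t$. Now $\partial u_N/\partial\xi_t=(\partial_\xi T)J_tX_t$, and all $a_t$ lie in $[0.9,1.1]$. The Poincar\'e inequality on the unit cube gives $\E\|u_N\|^2\le C\delta^2r^2\,\E\sum_ta_t\|J_t\hat X_t\|^2$. Lemma~\ref{lem:jacobian}, with the subspace used for \eqref{eq:D1}, proves the first claim.

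By \eqref{eq:telescope}, applied to the first $t-1$ steps, $\langle u_{t-1},\hat X_t\rangle$ is a $C\delta r$-Lipschitz function of $\xi$. It is centered, so by concentration on the cube it is sub-Gaussian with parameter $C\delta r$. A union bound shows that, with probability at least $1-N^{-2}$, every argument of $\Q$ has modulus at most $C(\sigma+\delta r/r_0)\sqrt{\log N}$. On this event the two alphabets give the same output.
\end{proof}

\subsection{Deep Convolutional Neural Networks}\label{sec:deep}
Let $G$ be a finite abelian group of pixel positions and let $S\subset G$ be a stencil containing $0$. An image is a map $x:G\to\R^{N_0}$. Put $\Phi^{(0)}(x)=x$, and define the $N_i$ channels of layer $i=1,\dots,L$ by
\[
\Phi^{(i)}_j(x)(p)=\varphi\Bigl(\sum_{c=1}^{N_{i-1}}\sum_{s\in S}W^{(i)}_{(c,s),j}\,\Phi^{(i-1)}_c(x)(p+s)\Bigr),\qquad p\in G.
\]
The case $G=\{0\}$ is a multi-layer perceptron. We assume that $\varphi$ is Lipschitz and $|\varphi|\le B$, as for $\tanh$ or a clipped ReLU.

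A neuron in layer $i$ has $n_i=|S|N_{i-1}$ weights. All weights are independent Gaussians. Those in layer $i$ have variance $\sigma^2/n_i$ and arbitrary fixed means of modulus at most $\beta\sigma/n_i$. Thus the network is an arbitrary network in mean-field scaling, with Gaussian noise added to its weights at the usual scale of initialization.

We fix an alphabet \eqref{eq:alphabet} with $\delta\le1.8\sigma$. The first layer, whose fan-in does not grow with the width, is left unquantized. Layers $i=2,\dots,L$ are quantized in turn by \eqref{eq:gpfq} with the alphabet $\A/\sqrt{n_i}$. As in \cite[Algorithm 1]{ZZS}, each layer has its own batch. It consists of $m\ge2$ fresh independent images from a distribution $\mathcal P$, and all $m|G|$ patches are used. We call the resulting network $\widetilde\Phi$.

Let $x\sim\mathcal P$ and let $p$ be uniform on $G$. Write $S_j$ for the $j$-fold sumset of $S$, with $S_0=\{0\}$. We say that $\mathcal P$ \emph{has $k$ templates with distortion $\tau$} if some measurable map $\pi$ from pairs $(x,p)$ to a set of $k$ images satisfies
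\begin{equation}\label{eq:templates}
\E\|x(p+s)-\pi(x,p)(s)\|_2^2\le\tau^2N_0\qquad\text{for all }s\in S_L.
\end{equation}
In words, the receptive fields fall into $k$ clusters of mean square radius $\tau^2$ per coordinate.

\begin{theorem}[Test error of deep networks]\label{thm:deep}
Suppose that $\mathcal P$ has $k$ templates with distortion $\tau$. Let $n_{\min}$ and $n_{\max}$ be the least and greatest of $n_2,\dots,n_L$. For a new image $x\sim\mathcal P$ and a uniform position $p$,
\[
\frac1{N_L}\E\bigl\|\Phi^{(L)}(x)(p)-\widetilde\Phi^{(L)}(x)(p)\bigr\|_2^2\le C\Bigl(\frac k{n_{\min}}+\tau^2+\frac{n_{\max}\log m}m\Bigr)^{9^{1-L}}.
\]
The expectation includes the weights and the batches, and $C$ depends only on $L,\varphi,\sigma,\beta$ and $\qm$.
\end{theorem}

The proof is in Appendix~\ref{app:deep}.

\begin{remark}
Any $\mathcal P$ with finite second moment has finitely many templates with arbitrarily small distortion. So the test error tends to zero whenever $n_{\min}\to\infty$ and $m/(n_{\max}\log m)\to\infty$, even with one bit per quantized weight. If the receptive fields lie on a compact manifold of dimension $l$, we may take $\tau\lesssim k^{-1/l}$, and the first two terms become $O(n_{\min}^{-2/(l+2)})$. This is a nonlinear counterpart of \cite[Remark 3.3]{ZZS}. The bound has no explicit dependence on the resolution $|G|$ or on the number $N_0$ of input channels.
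\end{remark}

\section{General Weights and Sparse GPFQ}
We now drop the Gaussian assumption and take $\tX=X$. Suppose that the columns are i.i.d., that $\|X_t\|\le r$, and that $\E\langle\hat X_t,u\rangle^2\ge s^2$ for all unit vectors $u$. Theorem 3.1 of \cite{ZZS} asserts that every $w$ with $\|w\|_\infty\le\qm$ then satisfies
\begin{equation}\label{eq:claimed}
\|Xw-Xq\|^2\le\frac{r^2\delta^2}{s^2}\log N
\end{equation}
with probability at least $1-N^{-2}(2+(1-s^2)^{-1/2})$. Its proof relies on \cite[Lemma A.5(1)]{ZZS}. That lemma distinguishes whether the quantizer saturates and takes the larger of two expectations. This step is not valid, since saturation is a random event. The conclusion fails too.

\begin{proposition}\label{prop:counter}
Fix $K\ge1$ and $\A=\{0,\pm1,\dots,\pm K\}$, and let $w=(1/3,\dots,1/3)\in\R^N$. For each $N$ there is a distribution of columns in $\R^2$, with $r=1$ and $s^2=1/(1000K\sqrt N)$, such that
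\[
\prob\bigl(\|Xw-Xq\|\ge\sqrt N/500\bigr)\to1\qquad\text{as }N\to\infty.
\]
Thus the left side of \eqref{eq:claimed} is at least of order $N$, while the right side is of order $\sqrt N\log N$.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/(10\sqrt N)$ and $p=\varepsilon/(100K)$. The columns are $(1,0)$ and $(1/2,\varepsilon)$ with probability $(1-p)/2$ each, and $(0,1)$ with probability $p$. The first and third of these show that $s^2=p$ is admissible.

Write the state as $(j/6,b)$. Suppose that $j\in\{-3,\dots,2\}$ and $\varepsilon|b|\le1/50$. For the first column, the argument of $\Q$ is $(j+2)/6$. For the second, it differs from $(j+1)/3$ by at most $4\varepsilon|b|+4\varepsilon^2<1/6$, so it is rounded in the same way as $(j+1)/3$. This gives the following transitions.
\[
\begin{array}{l|rrrrrr}
j&-3&-2&-1&0&1&2\\\hline
\text{next }j\text{, first column}&-1&0&1&2&-3&-2\\
\text{next }j\text{, second column}&1&-1&0&1&-1&0\\
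q_t\text{, second column}&-1&0&0&0&1&1
\end{array}
\]
The third column leaves $j$ unchanged and moves $b$ by at most $4K/3$. With probability tending to one it occurs at most $3pN/2$ times, so its total effect on $b$ is at most $\varepsilon N/50$. The second column moves $b$ by $\varepsilon(1/3-q_t)$. By induction $|b|\le2\varepsilon N$, that is, $\varepsilon|b|\le1/50$, and the table applies at every step.

The table defines an irreducible chain with stationary distribution $(3,1,5,4,6,2)/21$. Under it, the last row has mean $5/21$. By the law of large numbers for Markov chains, the second column contributes
\[
\Bigl(\frac12\Bigl(\frac13-\frac5{21}\Bigr)+o(1)\Bigr)\varepsilon N=\Bigl(\frac1{21}+o(1)\Bigr)\varepsilon N
\]
to $b$, in probability. Since $1/21-1/50>1/50$, the final value of $b$ exceeds $\varepsilon N/50=\sqrt N/500$ with probability tending to one.
\end{proof}

In this example $D(X)\le2$, so Theorem~\ref{thm:main} cannot hold for all weights. However, the distribution changes with $N$. For a fixed distribution, an error of order $\sqrt N$ is impossible, even in infinite dimension, where no $s>0$ exists.

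We prove this for any nondecreasing $\Q:\R\to[-\qm,\qm]$ that equals $\qm\sign(y)$ for all large $|y|$. We call such a map a \emph{monotone quantizer}. Besides ordinary rounding, this class contains the soft and hard thresholding rules that define sparse GPFQ in \cite[Section 4]{ZZS}.

\begin{theorem}[General weights]\label{thm:universal}
Let $(w_t,X_t)$, $t\ge1$, be i.i.d.\ and bounded in $\R\times\HH$. Suppose that $|\E(w_1\mid X_1)|\le\qm-\gamma$ almost surely, for some $\gamma>0$. Then \eqref{eq:gpfq}, with $\tX=X$ and any monotone quantizer, satisfies
\[
\lim_{N\to\infty}\frac1N\,\E\Bigl\|\sum_{t=1}^N(w_t-q_t)X_t\Bigr\|^2=0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:universal}. The weights may have atoms, may depend on the features, and may exceed $\qm$. For $\HH=L^2(\mathcal P)$, the function $N^{-1}Xw$ is a two-layer network whose neurons are sampled from a fixed law. Quantizing its outer weights changes it by $o(N^{-1/2})$, which is negligible against the $N^{-1/2}$ scale of its sampling error.

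\begin{remark}
The theorem is compatible with any level of sparsity. Let $\lambda>\sup|w_t|$ and take hard thresholding, $\Q(y)=\lambda\sign(y)\mathbf 1_{\{|y|>\lambda\}}$. If $y$ is the argument of $\Q$ at step $t$, then
\[
\|u_t\|^2-\|u_{t-1}\|^2=\bigl((y-q_t)^2-(y-w_t)^2\bigr)\|X_t\|^2.
\]
The bracket is at most $2\lambda|w_t|$ if $q_t=0$. Otherwise it is at most $-(\lambda-|w_t|)^2\le2\lambda|w_t|-\lambda^2$. Summing over $t$ gives
\[
\sum_{t:\,q_t\ne0}\|X_t\|^2\le\frac2\lambda\sum_{t=1}^N|w_t|\,\|X_t\|^2.
\]
For columns of comparable norm, only a fraction $O(1/\lambda)$ of the quantized weights is nonzero, and the square error is still $o(N)$.
\end{remark}

\appendix
\section{Useful Lemmata}\label{app:lemmata}
The rounding error $y-\Q(y)$ jumps at every threshold. The first lemma shows that, under Gaussian input, its quantiles move no faster than the mean of the input.

\begin{lemma}\label{lem:coupling}
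Let $\A$ be as in \eqref{eq:alphabet}, and let $g\sim\mathcal N(0,\varsigma^2)$ with $\delta\le2\varsigma$. Let $F(z,\cdot)$ be the distribution function of $R_z:=z+g-\Q(z+g)$. It is continuous and strictly increasing. With $T(z,\cdot):(0,1)\to\R$ denoting its inverse, the following hold.
\begin{enumerate}
\item $T(-z,1-\xi)=-T(z,\xi)$.
\item $-\frac89h\le T(z+h,\xi)-T(z,\xi)\le h$ for all $h>0$. Moreover, $T$ is continuously differentiable wherever $T\ne\pm\delta/2$.
\item $\Var f(R_z)\le2\pi\varsigma^2\,\E f'(R_z)^2$ for every $z$ and every Lipschitz $f:\R\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling let $\varsigma=1$. Let $\rho$ and $\Psi$ be the standard normal density and distribution function. List the letters as $p_0<\dots<p_n$, and put
\[
c_i=p_i+\epsilon-z\quad(0\le i\le n),\qquad b_i=p_i-\delta/2-z\quad(1\le i\le n).
\]
Summing over the cells of $\Q$ gives
\[
F(z,\epsilon)=\begin{cases}
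\Psi(c_0),&\epsilon\le-\delta/2,\\
\sum_{i=0}^n\Psi(c_i)-\sum_{i=1}^n\Psi(b_i),&|\epsilon|\le\delta/2,\\
\Psi(c_n),&\epsilon\ge\delta/2.
\end{cases}
\]
So $F$ is continuous, and it is smooth with $\partial_\epsilon F>0$ off the lines $\epsilon=\pm\delta/2$. The implicit function theorem gives the differentiability of $T$. Part (1) holds because $R_{-z}$ and $-R_z$ have the same law.

(2) We have $\partial_zF=\Theta-\partial_\epsilon F$, where $\Theta=\sum_i\rho(b_i)$ if $|\epsilon|<\delta/2$ and $\Theta=0$ if $|\epsilon|>\delta/2$. We claim that
\begin{equation}\label{eq:interlace}
0\le\Theta\le\tfrac{17}9\,\partial_\epsilon F.
\end{equation}
Let $|\epsilon|<\delta/2$. Then $\partial_\epsilon F=\sum_i\rho(c_i)$, and $c_{i-1}<b_i<c_i$ for each $i$. If all $c_i$ have the same strict sign, then $\Theta\le\partial_\epsilon F$ by monotonicity of $\rho$ on each half-line.

Otherwise $c_{i-1}\le0\le c_i$ for some $i$. The function $y\mapsto\rho(y-\delta/2)+\rho(y+\delta/2)$ is a multiple of $e^{-y^2/2}\cosh(\delta y/2)$, so it is log-concave when $\delta\le2$. Its minimum on $[-\delta/2,\delta/2]$ is therefore attained at the endpoints, and
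\begin{equation}\label{eq:straddle}
\partial_\epsilon F\ge\rho(c_{i-1})+\rho(c_i)\ge\rho(0)+\rho(\delta)\ge(1+e^{-2})\rho(0)\ge\tfrac98\rho(0).
\end{equation}
By interlacing, the number of $b_i$ in any interval exceeds the number of $c_i$ in it by at most one. Integrating this over the superlevel sets of $\rho$ gives $\Theta\le\partial_\epsilon F+\rho(0)$. With \eqref{eq:straddle}, this proves \eqref{eq:interlace}.

By \eqref{eq:interlace}, $F$ is nondecreasing in the direction $(1,1)$ and nonincreasing in the direction $(1,-8/9)$. For $\epsilon=T(z,\xi)$ we obtain $F(z+h,\epsilon-\frac89h)\le\xi\le F(z+h,\epsilon+h)$, which is (2).

(3) We use Cheeger's inequality on the line \cite{BH}: if a law with density $f_0$ and distribution function $F_0$ satisfies $f_0\ge h\min\{F_0,1-F_0\}$ almost everywhere, then its Poincar\'e constant is at most $4/h^2$. It suffices to check this with $h=2\rho(0)$. For $|\epsilon|>\delta/2$, it is the Gaussian bound $\rho\ge2\rho(0)\min\{\Psi,1-\Psi\}$. Let $|\epsilon|<\delta/2$. If $c_n<0$, interlacing gives $F\le\Psi(c_n)$, while $\partial_\epsilon F\ge\rho(c_n)$, so the Gaussian bound applies again. The case $c_0>0$ is symmetric. In the remaining case, \eqref{eq:straddle} gives $\partial_\epsilon F\ge\rho(0)=h/2$.
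\end{proof}

The identity in the next lemma is familiar from the Kaczmarz method \cite{KM}. We need it together with a trace bound that does not involve the ambient dimension.

\begin{lemma}\label{lem:jacobian}
Let $e_1,\dots,e_N$ be vectors in a Euclidean space, each of norm $1$ or $0$, and let $a_t\in[0,17/9]$. Put $J_N=I$ and $J_{t-1}=J_t(I-a_te_te_t^\top)$. Then
\begin{equation}\label{eq:telescope}
\sum_{t=1}^Na_t(2-a_t)(J_te_t)(J_te_t)^\top=I-J_0J_0^\top,
\end{equation}
and every subspace $V$ satisfies
\[
\sum_{t=1}^Na_t\|J_te_t\|^2\le72\dim V+324\sum_{t=1}^Na_t\dist(e_t,V)^2.
\]
\end{lemma}

\begin{proof}
The $t$-th term of \eqref{eq:telescope} equals $J_tJ_t^\top-J_{t-1}J_{t-1}^\top$, so the sum telescopes. In the same way $I-J_0=\sum_ta_tJ_te_te_t^\top$. Write $\Sigma_1=\sum_ta_t\|J_te_t\|^2$ and $\Sigma_2=\sum_ta_t\dist(e_t,V)^2$, and let $P$ project onto $V$. Taking traces in \eqref{eq:telescope} gives
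\[
\Sigma_1/9\le\tr(I-J_0J_0^\top)=2\tr(I-J_0)-\|I-J_0\|_F^2\le2\tr(I-J_0).
\]
Since $\|J_0\|\le1$, we have $\tr((I-J_0)P)\le2\dim V$. By the Cauchy--Schwarz inequality,
\[
\tr\bigl((I-J_0)(I-P)\bigr)=\sum_ta_t\langle J_te_t,(I-P)e_t\rangle\le\sqrt{\Sigma_1\Sigma_2}.
\]
Hence $\Sigma_1/9\le4\dim V+\Sigma_1/18+18\Sigma_2$, and the claim follows.
\end{proof}

\section{Theoretical Analysis for Deep Networks}\label{app:deep}
\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\eta=k/n_{\min}+\tau^2+n_{\max}\log m/m$. The error never exceeds $4B^2$, so we may assume $\eta\le1/48$. Let $\|\cdot\|$ be the $L^2$ norm of a function of $(x,p)$, and put
\[
\varepsilon_i=\frac1{N_i}\sum_{j=1}^{N_i}\E\|\Phi^{(i)}_j-\widetilde\Phi^{(i)}_j\|^2\le4B^2.
\]
Since $\varepsilon_1=0$, it suffices to prove that
\begin{equation}\label{eq:recursion}
\varepsilon_i\le C(\eta+\varepsilon_{i-1})^{1/9},\qquad2\le i\le L.
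\end{equation}
Note that a neuron $w$ with $n$ weights satisfies, for each fixed $y\in\R^n$,
\begin{equation}\label{eq:second}
\E\langle w,y\rangle^2\le(1+\beta^2)\sigma^2\|y\|_2^2/n.
\end{equation}

Fix $i$ and a neuron $w$ in layer $i$, and write $n=n_i$. For $t=(c,s)$, let $X_t(x,p)=\Phi^{(i-1)}_c(x)(p+s)$. Define $\tX_t$ likewise from $\widetilde\Phi$, and let $E_t=X_t-\tX_t$. Since $p$ is uniform on $G$, we have $\frac1n\sum_t\E\|E_t\|^2=\varepsilon_{i-1}$. Let $\|f\|_m^2$ be the average of $f^2$ over the $m|G|$ pairs in the batch of layer $i$. This is the norm in which GPFQ runs. The batch, the neuron $w$, and the earlier layers of both networks are mutually independent. In particular $\E\|f\|_m^2=\E\|f\|^2$ for any $f$ determined by $w$ and the earlier layers.

\emph{The calibration error.} From \eqref{eq:templates}, \eqref{eq:second} and the Lipschitz property of $\varphi$, induction on $j\ge1$ gives
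\[
\E\bigl|\Phi^{(j)}_c(x)(p+s)-\Phi^{(j)}_c(\pi(x,p))(s)\bigr|^2\le C\tau^2\qquad\text{for all }c\text{ and all }s\in S_{L-j}.
\]
Let $V$ be the space of functions of $\pi(x,p)$, which has dimension at most $k$. It contains $f_t(x,p)=\Phi^{(i-1)}_c(\pi(x,p))(s)$, and
\[
\frac1n\sum_t\E\|\tX_t-f_t\|_m^2\le C(\tau^2+\varepsilon_{i-1}).
\]
We apply Theorem~\ref{thm:main} conditionally on the batch and the earlier layers, with $r=B$ and variance $\sigma^2/n$. By \eqref{eq:D2} and Jensen's inequality,
\begin{equation}\label{eq:calib}
\E\|Xw-\tX q\|_m^2\le C\Bigl(\frac kn+(\tau^2+\varepsilon_{i-1})^{1/3}+\varepsilon_{i-1}^{1/2}\Bigr)^{1/3}\le C(\eta+\varepsilon_{i-1})^{1/9}.
\end{equation}

\emph{The test error.} Condition on the earlier layers. Let $\Sigma$ and $\Sigma_m$ be the Gram matrices of the $\tX_t$ for $\|\cdot\|$ and $\|\cdot\|_m$. Then $\Sigma_m$ is the average of $m$ i.i.d.\ positive semidefinite matrices $Z$, one per image, with mean $\Sigma$ and norm at most $B^2n$. Put $\lambda=48B^2n\log m/m$. The matrices
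\[
(\Sigma+\lambda I)^{-1/2}(Z+\lambda I)(\Sigma+\lambda I)^{-1/2}
\]
have mean $I$ and norm at most $1+B^2n/\lambda\le R:=m/(24\log m)$. By the matrix Chernoff inequality \cite{Tropp}, their average has an eigenvalue below $1/2$ with probability at most $ne^{-m/(8R)}=nm^{-3}$. Outside this event, $\Sigma\preceq2\Sigma_m+\lambda I$. On it we use $\Sigma\preceq B^2nI$.

Let $e=w-q$. Then $\|e\|_2\le\|w\|_2+\qm$. This bound is independent of the batch and has second moment at most $C$. Since $n\le m$,
\[
\E\|\tX e\|^2\le2\,\E\|\tX e\|_m^2+C\lambda+Cn^2m^{-3}\le2\,\E\|\tX e\|_m^2+C\eta.
\]
Finally $Xw-\tX q=\tX e+Ew$, and $\E\|Ew\|_m^2=\E\|Ew\|^2\le C\varepsilon_{i-1}$ by \eqref{eq:second}. Hence
\[
\E\|Xw-\tX q\|^2\le C\bigl(\E\|Xw-\tX q\|_m^2+\varepsilon_{i-1}+\eta\bigr).
\]
Together with \eqref{eq:calib} and the Lipschitz property of $\varphi$, this proves \eqref{eq:recursion}.
\end{proof}

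\section{Theoretical Analysis for General Weights}\label{app:universal}
We view GPFQ as a stochastic subgradient method with constant step size. Each step adds to $\|u_t\|^2$ through its own length and subtracts from it through the restoring drift. We show that the two effects balance exactly in a stationary limit. Convexity then shows that the actual iteration subtracts at least as much as the limit does.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Constants may depend on $\Q$ and on the law $\nu$ of $\omega=(w_1,X_1)$.

\emph{Step 1: convexity and energy.} Define $A:\HH\to L^2(\nu)$ by $(Au)(w,x)=\langle u,x\rangle$. This operator is Hilbert--Schmidt, and $A^*g=\int g(w,x)\,x\,d\nu$. For $\omega=(w,x)$ let $\chi(s,\omega)=\Q(w+s/\|x\|^2)-w$, with $\chi=0$ if $x=0$. It is bounded and nondecreasing in $s$. Therefore
\[
\F(U)=\int\!\!\int_0^{U(\omega)}\chi(s,\omega)\,ds\,d\nu(\omega)
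\]
is convex and Lipschitz on $L^1(\nu)$. Put $g_t(\omega)=\chi((Au_t)(\omega),\omega)$, and write $\langle U,g\rangle=\int Ug\,d\nu$. Then $g_t$ is a subgradient of $\F$ at $Au_t$, that is,
\begin{equation}\label{eq:subgrad}
\langle U,g_t\rangle-\F(U)\le\langle Au_t,g_t\rangle-\F(Au_t)\qquad\text{for all }U\in L^1(\nu).
\end{equation}
If $x\ne0$ and $|s|\ge C$, then $\chi(s,\omega)=\qm\sign(s)-w$. So the assumption on $\E(w_1\mid X_1)$ gives
\begin{equation}\label{eq:coercive}
\langle Au_t,g_t\rangle\ge\gamma\|Au_t\|_{L^1}-C,\qquad\F(Au)\ge-C\quad\text{for all }u\in\HH.
\end{equation}
The increment $h_{t+1}=u_{t+1}-u_t$ equals $-g_t(w_{t+1},X_{t+1})X_{t+1}$, and its conditional mean is $-A^*g_t$. Hence
\begin{equation}\label{eq:energy}
\E\|u_N\|^2=\sum_{t<N}\E\bigl(\|h_{t+1}\|^2-2\langle Au_t,g_t\rangle\bigr).
\end{equation}
With \eqref{eq:coercive}, this shows for all $N$ that
\begin{equation}\label{eq:apriori}
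\E\|u_N\|^2\le CN,\qquad\sum_{t<N}\E\|Au_t\|_{L^1}\le CN.
\end{equation}

\emph{Step 2: a stationary limit.} Let $N\to\infty$ along a sequence realizing $\limsup\E\|u_N\|^2/N$. Choose $t$ uniformly in $\{0,\dots,N-1\}$, and consider the sequence $(g_{t+j},h_{t+j+1})_{j\ge0}$. The functions $g_t$ lie in $\{g:|g|\le C\}$, which is compact and metrizable in the weak topology of $L^2(\nu)$. The increments are bounded multiples of vectors with the law of $X_1$, so their laws are tight in a closed ball of $\HH$. Along a subsequence, we obtain a weak limit, which is stationary.

In Steps 2 and 3, $(g_j,h_{j+1})_{j\ge0}$ denotes this limit process, realized on its path space $\Omega$ with shift $\theta$. Put
\[
S_n=\sum_{j=1}^nh_j,\qquad\bar g_n=\frac1n\sum_{j<n}g_j,\qquad M_n=S_n+nA^*\bar g_n.
\]
Since $A^*$ is compact, it maps bounded weakly convergent sequences to norm convergent ones. So the following consequences of the martingale property and of \eqref{eq:apriori} concern bounded continuous functions, and they pass to the limit. For every orthogonal projection $P$ on $\HH$,
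\begin{equation}\label{eq:inherit}
\begin{gathered}
\E\langle S_j,h_{j+1}\rangle=-\E\langle AS_j,g_j\rangle,\qquad\E\|AS_n\|_{L^1}\le C,\\
\E\|(I-P)M_n\|^2\le Cn\,\E\|(I-P)X_1\|^2.
\end{gathered}
\end{equation}

We next show that $Ah_1$ is a coboundary, an instance of a theorem of Lin and Sine \cite{LinSine}. The functions $Y^{(n)}=-\frac1n\sum_{j=1}^nAS_j$ are bounded in $L^1(\Omega\times\nu)$, and
\[
Y^{(n)}\circ\theta-Y^{(n)}=Ah_1-\tfrac1n(AS_n)\circ\theta\to Ah_1\quad\text{in }L^1(\Omega\times\nu).
\]
By Koml\'os's theorem \cite{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Here the limit $Y$ satisfies $Y\circ\theta-Y=Ah_1$. With $Y_j=Y\circ\theta^j$, we get
\[
AS_n=Y_n-Y_0.
\]
The ergodic theorem holds for integrable variables with values in a separable Banach space. After subtracting an invariant function from $Y$, we may therefore assume that $\frac1n\sum_{j<n}Y_j\to0$ in $L^1(\nu)$ almost surely. Then $Y_0=-\lim_n\frac1n\sum_{j<n}AS_j$. So every $Y_j$ lies in the closure $\LL$ of $A\HH$ in $L^1(\nu)$.

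Likewise $\bar g_n$ converges almost surely in $L^2(\nu)$ to a bounded function $\bar g$. By \eqref{eq:inherit}, both $M_n/n$ and $AS_n/n$ tend to zero in probability. Hence $AA^*\bar g=0$, so $A^*\bar g=0$, and almost surely
\begin{equation}\label{eq:orth}
\langle U,\bar g\rangle=0\qquad\text{for all }U\in\LL.
\end{equation}

\emph{Step 3: the limit is in balance.} Let $P$ project onto finitely many eigenvectors of $A^*A$ with positive eigenvalues. Such an eigenvector $v$, with eigenvalue $\lambda$, satisfies $\langle S_n,v\rangle=\lambda^{-1}\langle AS_n,Av\rangle$, and $Av$ is a bounded function. So $\|PS_n\|\le C_P\|Y_n-Y_0\|_{L^1}$. By the definition of $M_n$ and \eqref{eq:orth},
\[
\|S_n\|^2=\langle S_n,(I-P)M_n\rangle+\langle PS_n,M_n\rangle-n\langle Y_n-Y_0,\bar g_n-\bar g\rangle.
\]
By stationarity, $Y_n-Y_0$ is uniformly integrable on $\Omega\times\nu$, and $\|Y_n-Y_0\|_{L^1}$ is uniformly integrable on $\Omega$. Both $\|M_n\|/n$ and $\bar g_n-\bar g$ are uniformly bounded and tend to zero in measure. So the last two terms have expectation $o(n)$. The first is at most $\frac12\|S_n\|^2+\frac12\|(I-P)M_n\|^2$. Thus
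\[
\limsup_{n\to\infty}\frac1n\E\|S_n\|^2\le C\,\E\|(I-P)X_1\|^2=C\tr\bigl((I-P)A^*A\bigr).
\]
The right side can be made arbitrarily small, so $\E\|S_n\|^2=o(n)$. On the other hand, expanding the square and using \eqref{eq:inherit} gives
\[
\frac1n\E\|S_n\|^2=\E\|h_1\|^2-2\,\E\langle Y_0,g_0\rangle+2\,\E\langle Y_0,\bar g_n\rangle.
\]
The last term tends to zero by \eqref{eq:orth}. We conclude that
\begin{equation}\label{eq:balance}
\E\|h_1\|^2=2\,\E\langle Y_0,g_0\rangle.
\end{equation}

\emph{Step 4: back to the iteration.} Define a function on path space by
\[
\Gamma_n=\sup_{v\in\HH}\frac1n\sum_{j<n}\Bigl(\langle A(v+S_j),g_j\rangle-\F(A(v+S_j))\Bigr)+\inf_{v\in\HH}\frac1n\sum_{j<n}\F(A(v+S_j)).
\]
The first term is a supremum of continuous functions. The second is finite by \eqref{eq:coercive} and is Lipschitz in the increments. So $\Gamma_n$ is lower semicontinuous, and for fixed $n$ it is bounded below.

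Evaluate $\Gamma_n$ on the actual iteration started at time $t$, for which $u_t+S_j=u_{t+j}$. We bound the supremum by \eqref{eq:subgrad} and take $v=u_t$ in the infimum. This gives $\Gamma_n\le\frac1n\sum_{j<n}\langle Au_{t+j},g_{t+j}\rangle$. Now average over $t<N$. The boundary terms are negligible, since $\E|\langle Au_t,g_t\rangle|\le C\sqrt t$ by \eqref{eq:apriori}. By the portmanteau theorem, along our subsequence,
\begin{equation}\label{eq:port}
\liminf_{N\to\infty}\frac1N\sum_{t<N}\E\langle Au_t,g_t\rangle\ge\E\Gamma_n,
\end{equation}
where the right side refers to the limit process.

For the limit process, $A(v+S_j)=Y_j+(Av-Y_0)$, and $Av-Y_0$ ranges over a dense subset of $\LL$. With $\F_n(U)=\frac1n\sum_{j<n}\F(Y_j+U)$, this gives
\[
\Gamma_n=\frac1n\sum_{j<n}\langle Y_j,g_j\rangle+\rho_n,\qquad\rho_n:=\sup_{U\in\LL}\bigl(\langle U,\bar g_n\rangle-\F_n(U)\bigr)+\inf_{U\in\LL}\F_n(U).
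\]
The space $L^1(\nu)$ is separable. By the ergodic theorem, the empirical measures of $Y_0,\dots,Y_{n-1}$ therefore converge almost surely, weakly and together with their first moments. Hence they converge in the Wasserstein distance $W_1$. The functions $\F(\cdot+U)$ have a common Lipschitz constant, so $\F_n$ converges uniformly to some $\F_\infty$. By \eqref{eq:orth}, every $U\in\LL$ satisfies
\[
\liminf_{n\to\infty}\rho_n\ge-\F_\infty(U)+\inf_\LL\F_\infty,
\]
and so $\liminf_n\rho_n\ge0$ almost surely. Taking $U=0$ and using \eqref{eq:coercive} gives $\rho_n\ge-C-\frac Cn\sum_{j<n}\|Y_j\|_{L^1}$, a uniformly integrable lower bound. Fatou's lemma and \eqref{eq:balance} now yield
\[
\liminf_{n\to\infty}\E\Gamma_n\ge\E\langle Y_0,g_0\rangle=\tfrac12\E\|h_1\|^2.
\]
Along our subsequence, the averages $\frac1N\sum_{t<N}\E\|h_{t+1}\|^2$ of the actual iteration converge to $\E\|h_1\|^2$ for the limit process. Inserting this and \eqref{eq:port} into \eqref{eq:energy}, we obtain $\limsup_N\E\|u_N\|^2/N\le0$.
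\end{proof}

\end{document}
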